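# Few-Scan MWEM: A Cube-Root Law for Private Data Release

Claude

*Autonomous unpublished manuscript*

## Abstract

MWEM scans all $m$ of its queries in every iteration. Fast-MWEM avoids these scans by holding the whole workload in a nearest-neighbor index. We ask how many scans are needed when there is no room for such an index. For $n$ records from a domain $\mathcal X$, let $D=\min\{\varepsilon n,|\mathcal X|\}$. For large workloads, we show that the best error of $(\varepsilon,\delta)$-private synthetic data after $P$ scans is, up to logarithmic factors,
$$\frac{1}{\varepsilon n}\left(\sqrt D+\frac{D}{(P+1)^{3/2}}\right).$$
Optimal accuracy therefore takes about $D^{1/3}$ scans, whereas MWEM makes about $\varepsilon n$. The memory of our algorithm depends only polylogarithmically on $m$. The lower bound is unconditional, holds for memory up to $m/\mathrm{poly}(P)$ bits, and survives arbitrary preprocessing of the workload into a small index. It is caused by privacy, since a non-private algorithm needs no scans at all.

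## 1 Introduction

A central task in differential privacy (DP) [DMNS06] is to publish synthetic data that agrees with a sensitive dataset on a large workload of linear queries. The standard method is the Multiplicative Weights Exponential Mechanism (MWEM) [HLM12]. Each iteration scans the workload, privately selects a query that is answered badly, and corrects the synthetic distribution. After $P$ iterations the error is $\widetilde O(P^{-1/2}+\sqrt P/(\varepsilon n))$, which is smallest when $P\approx\varepsilon n$.

Haris, Choi and Laksanawisit [HCL26] identified these scans as a bottleneck. Their Fast-MWEM examines only about $\sqrt m$ queries per iteration, which it finds through an inner product search index. The index itself holds all $m$ queries.

This raises a natural question. Suppose that there is room for the $\sqrt m$ queries that an iteration examines, or even for $m^{0.99}$ queries, but not for the whole workload. How many times must the workload be scanned?

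It is not obvious that the answer exceeds one. Without privacy, the dataset is its own synthetic data. With privacy, numerical answers to all the queries can be released in a single scan [HR10]. We show that releasing one private distribution that fits every query takes polynomially many scans, and we determine the polynomial.

### 1.1 Our Results and Techniques

Write $N=|\mathcal X|$, $D=\min\{\varepsilon n,N\}$ and $\Lambda=\ln\frac{mNn}{\beta\delta}$, where $\beta$ is a failure probability. Throughout, $\varepsilon,\delta,\beta\in(0,1]$, $\varepsilon n\ge1$ and $m,N\ge3$. Section 3.1 defines the model.

**Theorem 1.1 (Upper bound).** *For every $P\ge0$ there is an $(\varepsilon,\delta)$-DP algorithm that makes at most $P$ scans, uses no index and $N\cdot\mathrm{poly}(P+1,\Lambda,1/\varepsilon)$ bits of memory, and with probability at least $1-\beta$ outputs a distribution with error*
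$$O\!\left(\frac1{\varepsilon n}\Big(\Lambda^2\sqrt D+\frac{\Lambda^4D}{(P+1)^{3/2}}\Big)\right).$$

**Theorem 1.2 (Lower bound).** *There are absolute constants $C,c>0$ for which the following holds. Let $\delta\le1/(1000n)$ and $C\le D\le m$. Consider an $(\varepsilon,\delta)$-DP algorithm with $P$ scans, $S$ bits of memory and an $H$-bit index, where*
$$C\,(H+1)(S+\ln m)(P+1)^4\le m .$$
*If on every input its error is at most $\alpha$ with probability at least $2/3$, then*
$$\alpha\ge\frac c{\varepsilon n}\left(\sqrt D+\frac{D}{((P+1)\ln D)^{3/2}}\right).$$

Only $P\le D$ is of interest. Once $m$ exceeds a fixed polynomial in $N$, $\Lambda$ and $1/\varepsilon$, the two theorems therefore match up to logarithms for a wide range of memory sizes, including room for $\sqrt m$ queries.

When $\varepsilon n\le N$, any attainable error $\alpha$ takes $\widetilde\Theta(\alpha^{-2/3})$ scans, compared with $\widetilde O(\alpha^{-2})$ for MWEM. Additional data does not reduce the number of scans until $\varepsilon n$ passes $N$. Beyond that point the number falls as $(N/(\varepsilon n\alpha))^{2/3}$.

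**Our Techniques.**

- **Sampling from an equilibrium.** We add entropy regularization to both players of the query release game and show that samples from its equilibrium are already private. The solver can therefore use the data freely.
- **Acceleration.** Many draws from the exponential mechanism at one point describe the objective in a ball around that point. This lets us use ball acceleration.
- **Hiding the data in a chain.** A lower bound must deal with an algorithm that already holds an exact solution, namely the dataset. We build a chain of queries whose sum is the indicator of the data plus a noise vector. Privacy keeps the output away from the data, so an accurate output must correlate with that noise vector. The algorithm can find it only by following the chain, one link per scan.

### 1.2 Related Work

The closest work is [HCL26], which makes iterations cheaper but does not reduce their number. The $\sqrt D$ term in Theorem 1.2 is the classical reconstruction bound [DN03, DY08]. Our contribution is the term that depends on $P$. The standard hardness results for private synthetic data [DNR+09, UV11] concern running time and need cryptographic assumptions. We know of no earlier lower bound on scans of the workload.

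Without privacy, the exponent $2/3$ comes from ball acceleration [CJJ+20], which was applied to the softmax in [CJJS21] and extended to the simplex in [CJJS24]. Lemma 3.3 is a variant of that method, and we claim no novelty for its rate. The same exponent governs deterministic matrix-vector algorithms for matrix games [KOS26, KS25]. Multi-pass lower bounds for linear programming appear in [AKZ19]. Such optimization lower bounds do not transfer to our problem, in which a feasible point is part of the input.

Obtaining privacy by sampling from a stable distribution goes back to [MT07], and is used for query release in [HRU13, BSV22]. Entropy regularization of the release problem appears in [MLB24]. Our chain of differences is modeled on the worst-case functions of convex optimization [Nes04]. The pointer chasing proof follows [NW93, Yeh20]. We handle the index by the known technique of running many instances on the same advice (see, e.g., [CGLQ20]).

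## 2 Preliminaries

**Definition 2.1.** Two distributions are $(\varepsilon,\delta)$-*close* if each gives every event at most $e^\varepsilon$ times the probability that the other gives it, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-**DP** if its output distributions are $(\varepsilon,\delta)$-close on any two datasets that differ in one record.

We use composition, group privacy and the Laplace mechanism in their standard forms. We write $\Delta(\mathcal X)$ for the simplex and $J(y,y')=\mathrm{KL}(y\|y')+\mathrm{KL}(y'\|y)$. If $y\propto e^{s}$ and $y'\propto e^{s'}$, then Pinsker's inequality gives $\|y-y'\|_1^2\le J(y,y')=\langle y-y',s-s'\rangle$. This proves the first of the following two bounds, and the second is immediate:
$$\|y-y'\|_1\le\|s-s'\|_\infty,\qquad \|\ln y-\ln y'\|_\infty\le2\|s-s'\|_\infty. \tag{1}$$

We also need uniform convergence for $\ell_1$-bounded linear predictors [SB14, Chapter 26].

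**Fact 2.2.** *Let $a_1,\dots,a_k$ be i.i.d. vectors in $[-1,1]^d$, and let $\psi:\mathbb R\to\mathbb R$ be $L$-Lipschitz. With probability at least $1-\beta$,*
$$\sup_{\|v\|_1\le3}\Big|\frac1k\sum_{s=1}^k\psi(\langle a_s,v\rangle)-\mathbb E\,\psi(\langle a_1,v\rangle)\Big|=O\Big(L\sqrt{\ln(2d/\beta)/k}\Big).$$

## 3 Method & Framework

### 3.1 Setting

A dataset of $n$ records has a normalized histogram $h\in\Delta(\mathcal X)$. The workload $Q$ is a list of queries $q_1,\dots,q_m\in[0,1]^{\mathcal X}$. The output is a nonnegative vector $\hat p$, and its error is $\|Q(\hat p-h)\|_\infty$.

Before seeing the dataset, an algorithm may compute an arbitrary $H$-bit *index* from $Q$ and its random coins. It then makes $P$ *scans*, each of which presents $q_1,\dots,q_m$ in order. It carries $S$ bits from one query to the next and from one scan to the next. It may consult the dataset, the index, its coins and its current position at no cost, and its computation is unrestricted. It produces its output after the last scan. Privacy must hold for every fixed workload.

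In this section we pair each query $q$ with $1-q$ as it is read, and let $m$ count both. For distributions $p$ and $h$, the error is then $\max_i\langle q_i,p-h\rangle$.

### 3.2 Sampling from the equilibrium

Fix an accuracy parameter $\sigma\in[n^{-1/2},1]$, and set
$$\mu=\frac{\sigma}{\ln m},\qquad \nu=\frac{\sigma}{\ln N},\qquad K=\Big\lceil\sigma^{-2}\ln\frac{8m}\beta\Big\rceil .$$
For any $h\in\mathbb R^{\mathcal X}$, define the following functions on $\Delta(\mathcal X)$:
$$f(p)=\mu\ln\sum_i e^{\langle q_i,p-h\rangle/\mu},\qquad F(p)=f(p)+\nu\,\mathrm{KL}(p\,\|\,\mathrm{unif}).$$
Let $y(p)$ be the exponential mechanism at $p$, so that $y_i(p)\propto e^{\langle q_i,p-h\rangle/\mu}$ and $\nabla f(p)=Q^\top y(p)$. Let $p^*$ minimize $F$, with value $F^*$. First-order optimality and strong convexity give
$$p^*\propto\exp\big(-Q^\top y(p^*)/\nu\big),\qquad F(p)-F^*\ge\frac\nu2\|p-p^*\|_1^2. \tag{2}$$

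**Lemma 3.1.** *(a) If $h\in\Delta(\mathcal X)$, then $\|Q(p^*-h)\|_\infty\le2\sigma$.*

*(b) Let $p,p'$ be the minimizers for $h,h'\in\mathbb R^{\mathcal X}$, where*
$$\|Q(h-h')\|_\infty\le\gamma:=\frac{\varepsilon\sigma^2}{12\ln(8m/\beta)\,\ln N\,\ln(4/\delta)}. \tag{3}$$
*Then $p^{\otimes K}$ and $p'^{\otimes K}$ are $(\varepsilon/2,\delta/4)$-close.*

*Proof.* (a) The error is at most $f(p^*)\le F^*\le F(h)\le\mu\ln m+\nu\ln N=2\sigma$.

(b) Let $y,y'$ be the exponential mechanisms at the two minimizers. By their definition and (2),
$$\mu J(y,y')=\langle y-y',\,Q(p-p')-Q(h-h')\rangle,\qquad \nu J(p,p')=-\langle y-y',\,Q(p-p')\rangle .$$
When we add these equations the cross terms cancel, leaving
$$\mu J(y,y')+\nu J(p,p')\le\gamma\|y-y'\|_1.$$
Pinsker's inequality now gives $\|y-y'\|_1\le\gamma/\mu$, and hence $J:=J(p,p')\le\gamma^2/(\mu\nu)$.

Let $\psi_x=\ln(p_x/p'_x)$. By (1) and (2), $|\psi_x|\le L:=2\gamma/(\mu\nu)$. Put $t=\ln(4/\delta)$. Then (3) implies $L\le\varepsilon/(6t)$ and $KJ\le\varepsilon^2/(72t^2)$. Since $|\psi_x|\le1$,
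$$(p_x-p'_x)\psi_x=\max(p_x,p'_x)\,(1-e^{-|\psi_x|})\,|\psi_x|\ge p_x\psi_x^2/2 .$$
Under $p$, the variable $\psi$ therefore has mean at most $J$ and second moment at most $2J$. By Bernstein's inequality, except with probability $e^{-t}=\delta/4$, the privacy loss of $K$ samples is at most
$$KJ+2\sqrt{KJt}+\tfrac43Lt\le\big(\tfrac1{72}+\tfrac1{\sqrt{18}}+\tfrac29\big)\varepsilon<\varepsilon/2 .$$
The same argument applies with $p$ and $p'$ exchanged. ∎

It remains to approximate $p^*$ in few scans. This computation need not be private.

### 3.3 What one scan reveals

**Lemma 3.2.** *Let $w\in\Delta(\mathcal X)$ and $\xi,\beta'\in(0,1)$. One scan that retains $k=O(\xi^{-2}\ln(N/\beta'))$ queries produces a continuous convex function $\widehat F$ on $\Delta(\mathcal X)$ such that, with probability at least $1-\beta'$,*

1. *$\widehat F(p)\le F(p)+\xi$ for every $p$, and*
2. *$\widehat F(p)\ge F(p)-\xi$ whenever $\|p-w\|_1\le\mu$.*

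*Proof.* During the scan, compute $f(w)$ and draw $i_1,\dots,i_k$ independently from $y(w)$. With the Gumbel-max trick, each draw needs to store only its current leader. Put $X_i(p)=\langle q_i,p-w\rangle/\mu\in[-1/\mu,1/\mu]$, so that
$$f(p)=f(w)+\mu\,c^*(p),\qquad c^*(p):=\ln\mathbb E_{i\sim y(w)}\,e^{X_i(p)}.$$
Let $\chi(t)=e^t$ for $t\le2$ and $\chi(t)=e^2(t-1)$ for $t>2$. This function is convex, differentiable, $e^2$-Lipschitz and at most $e^t$. Define
$$\hat f(p)=f(w)+\mu\min_{|c|\le1/\mu}\Big\{c-1+\frac1k\sum_{s=1}^k\chi\big(X_{i_s}(p)-c\big)\Big\}$$
and $\widehat F=\hat f+\nu\,\mathrm{KL}(\cdot\|\mathrm{unif})$. The expression in braces is jointly convex in $(p,c)$, so $\widehat F$ is convex.

Define $\bar f$ in the same way as $\hat f$, with the expectation over $y(w)$ in place of the sample mean. Taking $c=c^*(p)$ shows that $\bar f\le f$.

If $\|p-w\|_1\le\mu$, then $|X_i(p)|\le1$ for all $i$, and so $X_i(p)-c^*(p)\le2$. At $c=c^*(p)$, the function being minimized in $\bar f$ then has value $c^*(p)$ and derivative $0$. Hence $\bar f(p)=f(p)$.

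Finally, $\mu\chi(X_i(p)-c)$ is an $e^2$-Lipschitz function of $\langle(q_i,-1),(p-w,\mu c)\rangle$, and $\|(p-w,\mu c)\|_1\le3$. Fact 2.2 gives $\sup|\hat f-\bar f|\le\xi/2$ for the stated $k$. ∎

### 3.4 Few-Scan MWEM

Each scan below does one of two things. It either lowers the objective, or supplies a multiplicative weights update with margin about $\sigma^{1/3}$. The corresponding margin in MWEM is about $\sigma$.

**Algorithm 1 (Few-Scan MWEM).** Let $\theta=(\mu^2/\ln N)^{1/3}$, $\eta=\mu/\theta$ and $G_{\min}=\frac\nu2\big(\frac{\varepsilon\mu\nu}{16K}\big)^2$.

1. Set $\bar p\gets\mathrm{unif}$. Scan once to compute $U\gets F(\bar p)$.
2. For $G=1,\frac12,\frac14,\dots$, ending with the first $G\le G_{\min}$, run a *phase*. Set $v\gets\mathrm{unif}$ and repeat the following $\lceil6/\theta\rceil$ times.
   - Apply Lemma 3.2 at $w=(1-\theta)\bar p+\theta v$ with $\xi=\theta G/4$. Let $\mathcal C=\{p\in\Delta(\mathcal X):\widehat F(p)\le U-\theta G/2\}$.
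   - *Descent.* If some $p\in\mathcal C$ has $\|p-w\|_1\le\mu$, set $\bar p\gets p$ and $U\gets U-\theta G/4$.
   - *Update.* Otherwise, if $\mathcal C\ne\emptyset$, find $g\in[-1,1]^{\mathcal X}$ with $\langle g,w-p\rangle\ge\mu$ for all $p\in\mathcal C$. Multiply each $v_x$ by $e^{-\eta g_x}$ and normalize.
3. Scan once to compute $\tilde p\propto\exp(-\nabla f(\bar p)/\nu)$.
4. Output the empirical distribution of $K$ independent samples from $\tilde p$.

The vector $g$ exists by the minimax theorem, because $\mathcal C$ is compact, convex and at $\ell_1$ distance more than $\mu$ from $w$. We take $\beta'$ to be $\beta\delta/8$ divided by the number of scans. Then all applications of Lemma 3.2 succeed, except with probability $\beta\delta/8$.

**Lemma 3.3.** *If all applications succeed, the phase with parameter $G$ ends with $F(\bar p)\le U\le F^*+G$.*

*Proof.* By part 2 of Lemma 3.2, descents preserve $F(\bar p)\le U$. The phase starts with $U\le F^*+2G$. For $G=1$ this holds because $F(\mathrm{unif})\le F^*+1$, and for later phases it holds by induction.

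Suppose that $U>F^*+G$ at the end of the phase, and hence throughout it. Then there are fewer than $4/\theta$ descents. In every iteration, the point $p'=(1-\theta)\bar p+\theta p^*$ satisfies $F(p')\le U-\theta G$. By part 1 of Lemma 3.2, it lies in $\mathcal C$. So every iteration that is not a descent is an update, and it satisfies
$$\langle g,v-p^*\rangle=\langle g,w-p'\rangle/\theta\ge\eta .$$
By Hoeffding's lemma, such an update lowers $\mathrm{KL}(p^*\|v)$ by at least $\eta\langle g,v-p^*\rangle-\eta^2/2\ge\eta^2/2$. There are therefore at most $2\ln N/\eta^2=2/\theta$ updates. The phase then has fewer than $6/\theta$ iterations, a contradiction. ∎

**Theorem 3.4.** *Algorithm 1 makes $O(\sigma^{-2/3}\Lambda^2)$ scans and retains $\mathrm{poly}(\Lambda/(\varepsilon\sigma))$ queries in total. Its outputs on any $h,h'$ satisfying (3) are $(\varepsilon,\delta)$-close. If $h\in\Delta(\mathcal X)$, its error is at most $3\sigma$ with probability at least $1-\beta/2$.*

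*Proof.* There are $O(\Lambda)$ phases and $1/\theta=O(\sigma^{-2/3}\Lambda)$, which gives the resource bounds. If all applications of Lemma 3.2 succeed, then Lemma 3.3 and (2) give $\|\bar p-p^*\|_1\le\varepsilon\mu\nu/(16K)$. Using both parts of (1),
$$\|\ln\tilde p-\ln p^*\|_\infty\le\frac{2\|\bar p-p^*\|_1}{\mu\nu}\le\frac\varepsilon{8K}.$$
In particular, $\tilde p^{\otimes K}$ and $(p^*)^{\otimes K}$ are within a factor $e^{\varepsilon/4}$ of each other pointwise.

Fix an event. Let $a,a'$ be its probabilities under the algorithm on $h,h'$, and let $b,b'$ be its probabilities when we sample from the exact minimizers. Then
$$a\le e^{\varepsilon/4}b+\delta/8,\qquad b\le e^{\varepsilon/2}b'+\delta/4,\qquad b'\le e^{\varepsilon/4}a'+\delta/8,$$
where the middle inequality is Lemma 3.1(b). Together these give $a\le e^\varepsilon a'+\delta$.

By Hoeffding's inequality, $K$ samples from $p^*$ match $p^*$ within $\sigma$ on every query, except with probability $\beta/4$. By Lemma 3.1(a), the algorithm's error therefore exceeds $3\sigma$ with probability at most $e^{1/4}\beta/4+\beta/8\le\beta/2$. ∎

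### 3.5 Large datasets

To obtain the dependence on $D$, we first release the part of the data that a noisy histogram can describe.

*Proof of Theorem 1.1.* Let $\tau=(4/\varepsilon)\ln(2N/\beta)$. Release
$$\ell_x=\max\{0,\ nh_x+\mathrm{Lap}(4/\varepsilon)-\tau\}\qquad(x\in\mathcal X),$$
which is $(\varepsilon/2)$-DP. Put $n'=n-\sum_x\ell_x$. If $n'\le0$, output $\ell$ normalized. Otherwise set
$$h^\circ=\frac{nh-\ell}{n'},\qquad \sigma=C_1\Big(\frac{\Lambda^3}{(P+1)^{3/2}}+\frac{\Lambda^{3/2}}{\sqrt{\varepsilon n'}}\Big)$$
for a large constant $C_1$. If $\sigma>1$, let $p^\circ$ be uniform. If $\sigma\le1$, let $p^\circ$ be the output of Algorithm 1 on $h^\circ$ with privacy parameters $(\varepsilon/2,\delta)$. The first term of $\sigma$ ensures that this takes at most $P$ scans. Output $\hat p=(\ell+n'p^\circ)/n$.

*Privacy.* For fixed $\ell$, replacing one record changes $Qh^\circ$ by at most $1/n'$ in each coordinate. The second term of $\sigma$ ensures that (3) holds and that $\sigma\ge n^{-1/2}$. Composition gives $(\varepsilon,\delta)$-DP.

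*Accuracy.* With probability at least $1-\beta/2$, we have $0\le nh_x-\ell_x\le2\tau$ for all $x$. In that case $0\le\varepsilon n'=O(\Lambda D)$. If $n'=0$, the output is $h$. Otherwise $h^\circ$ is a distribution and $\hat p-h=(n'/n)(p^\circ-h^\circ)$. By Theorem 3.4, except with a further probability $\beta/2$, the error is at most $3\sigma n'/n$. This is the claimed bound.

*Memory.* Round the query entries to multiples of $1/n$ as they are read, which adds $O(1/n)$ to the error. Apart from samples, the scans accumulate only the initial $U$, the values $f(w)$ and the final gradient. The proofs above leave slack for additive errors of $1$ (upward), $\xi/2$ and $\varepsilon\nu/(16K)$ in these quantities, respectively. So $O(\Lambda)$ bits per number suffice. Everything else can be recomputed from these numbers, the retained queries and their positions, the dataset and the coins. ∎

## 4 Fewer Scans Do Not Suffice

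We split the proof of Theorem 1.2 into three lemmas. Lemma 4.1 shows that a private output puts little mass on records that the workload does not identify. Lemma 4.2 shows that our workload does not identify them. Lemma 4.3 limits how quickly a chain can be followed. For a set $Y$, we write $\hat p(Y)=\sum_{x\in Y}\hat p_x$.

### 4.1 The datasets

Let $B=10^4$, $n_0=\lfloor D/(2B)\rfloor$ and $t=\lfloor1/\varepsilon\rfloor$. Choose disjoint blocks $V_1,\dots,V_{n_0}\subset\mathcal X$ of size $B$, with union $V$, and a point $\star\notin V$.

A *transversal* is a set $Y=\{x_1,\dots,x_{n_0}\}$ with $x_b\in V_b$. Its dataset consists of $t$ copies of each $x_b$ and $n-n_0t$ copies of $\star$. Thus
$$h(Y)=h(V)=\omega:=n_0t/n=\Theta\big(D/(\varepsilon n)\big).$$

**Lemma 4.1.** *Fix a workload. Suppose that the $x_b$ are independent and that each takes any given value with probability at most $e^2/B$. Then the output of an $(\varepsilon,\delta)$-DP algorithm with $\delta\le1/(1000n)$ satisfies*
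$$\Pr\big[\hat p(V)\le2\omega\ \text{ and }\ \hat p(Y)\ge\omega/2\big]\le0.02 .$$

*Proof.* Let $p=\hat p$ if $\hat p(V)\le2\omega$, and let $p=0$ otherwise. Fix $b$. Let $p'$ be the corresponding output when $x_b$ is replaced by an independent copy. Then $p'$ has the same distribution as $p$ and is independent of $x_b$.

By group privacy, the outputs on two datasets that differ in $t$ records are $(1,et\delta)$-close. Since $0\le p_{x_b}\le2\omega$,
$$\mathbb E\,p_{x_b}\le e\,\mathbb E\,p'_{x_b}+2\omega et\delta\le\frac{e^3}B\,\mathbb E\,p(V_b)+2\omega et\delta .$$
Summing over $b$ gives $\mathbb E\,p(Y)\le2\omega(e^3/B+en\delta)\le0.01\,\omega$. Markov's inequality finishes the proof. ∎

### 4.2 The workload

Set
$$r=P+1,\qquad M=\Big\lfloor\frac{m-1}{r+1}\Big\rfloor,\qquad \lambda=\ln\big(1000D(r+1)\big),\qquad \rho=\frac1{4\sqrt{(r+1)\lambda}},\qquad W=\Big\lceil\frac\lambda\rho\Big\rceil .$$
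Let $\phi$ be the distribution on the integers in $[-W,W]$ with $\phi(s)\propto e^{-\rho|s|}$. Draw the following independently:

- vectors $z_{j,a}\in\mathbb Z^V$ with i.i.d. entries from $\phi$, for $0\le j\le r$ and $a\in[M]$;
- uniform transversals $Y_a$, for $a\in[M]$;
- uniform permutations $\pi_1,\dots,\pi_r$ of $[M]$;
- a uniform starting point $a_0\in[M]$.

Define the *head* and *link* vectors
$$u_{0,a}=z_{0,a}+\mathbf 1_{Y_a},\qquad u_{j,a}=z_{j,\pi_j(a)}-z_{j-1,a}\quad(1\le j\le r),$$
and extend all vectors by zero outside $V$. Each $u_{j,a}$ gives the query $\frac12\mathbf 1_V+u_{j,a}/(4W)\in[0,1]^{\mathcal X}$. The workload lists these queries by layer, in the order $j=r,r-1,\dots,0$. It ends with enough copies of $\mathbf 1_V$ (at least one) to reach length $m$.

The dataset is that of $Y=Y_{a_0}$. Let $a_j=\pi_j(a_{j-1})$. The vectors along this path telescope:
$$u_{0,a_0}+\sum_{j=1}^r u_{j,a_{j-1}}=\mathbf 1_Y+z_{r,a_r}. \tag{4}$$

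Now put $\tilde z_j=z_{j,a_j}+\mathbf 1_Y$. Let $\mathcal W$ consist of the permutations, $a_0$, all $Y_a$ with $a\ne a_0$, all $z_{j,a}$ with $a\ne a_j$, and $\tilde z_0,\dots,\tilde z_r$. The head on the path is $\tilde z_0$, and the links on the path are $\tilde z_j-\tilde z_{j-1}$. Because the $\pi_j$ are permutations, no other query involves any $z_{j,a_j}$. Hence $\mathcal W$ determines the workload.

**Lemma 4.2.** *With probability at least $0.99$ over $\mathcal W$, the conditional distribution of $Y$ given $\mathcal W$ satisfies the hypothesis of Lemma 4.1.*

*Proof.* The prior and the likelihood both factor over the blocks, so the $x_b$ are conditionally independent. Since $\phi(\pm W)\le e^{-\lambda}$, no entry of any $z_{j,a_j}$ equals $\pm W$, except with probability $0.002$. In that case every entry of every $\tilde z_j$ lies in $[-W+1,W]$.

For such a $\mathcal W$, the conditional probability that $x_b=x$ is proportional to
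$$\prod_{j=0}^r\frac{\phi(\tilde z_j(x)-1)}{\phi(\tilde z_j(x))}=e^{\Gamma(x)},\qquad \Gamma(x)=\rho\sum_{j=0}^r\operatorname{sign}\big(\tilde z_j(x)-\tfrac12\big).$$
Given $Y$, the signs are independent with mean $\pm\phi(0)$. Keeping only the terms $|s|\le1/\rho$ in the normalizing sum of $\phi$ shows that $\phi(0)\le2\rho$. So $|\mathbb E[\Gamma(x)\mid Y]|\le2(r+1)\rho^2\le1/2$, and Hoeffding's inequality gives $\Pr[|\Gamma(x)|>1]\le2e^{-2\lambda}$.

A union bound over the at most $D$ points of $V$ shows that, with total probability at least $0.99$, we also have $|\Gamma(x)|\le1$ for all $x$. Every conditional probability is then at most $e^2/B$. ∎

### 4.3 Proof of the lower bound

The last ingredient is proved in Appendix A.

**Lemma 4.3.** *Let $r=P+1$, and let $\pi_1,\dots,\pi_r,a_0$ be as above. A deterministic algorithm has free access to $a_0$ and to an $H$-bit function of $(\pi_1,\dots,\pi_r)$. It makes $P$ scans of $\pi_r,\dots,\pi_1$ with $S$ bits of memory, and outputs a set $A\subseteq[M]$. If $M\ge C_2(H+1)(S+\ln M)r^3$ for a large absolute constant $C_2$, then*
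$$\Pr[a_r\in A]\le\mathbb E|A|/M+0.03 .$$

*Proof of Theorem 1.2.* It suffices to prove the bound for each of the two terms separately.

*The first term.* Following [DY08], take a Hadamard matrix whose order lies in $[|V|,2|V|)$, and restrict it to $|V|$ columns. Use the query $\mathbf 1_V$ and the queries $(\mathbf 1_V+u)/2$ for the rows $u$. There are at most $D\le m$ of these. Let $Y$ be a uniform transversal.

Error at most $\alpha$ implies $|\langle u,\hat p-h\rangle|\le3\alpha$ for each row. By orthogonality of the columns, the restriction of $\hat p-h$ to $V$ then has Euclidean norm at most $3\alpha$. Hence $\hat p(Y)\ge\omega-3\alpha\sqrt{n_0}$, and also $\hat p(V)\le\omega+\alpha$. Lemma 4.1 forces
$$\alpha>\omega/(6\sqrt{n_0})=\Omega\big(\sqrt D/(\varepsilon n)\big).$$

*The second term.* We may assume $P\le D$, since otherwise the first term dominates. Then $W=O(\sqrt r\,\ln^{3/2}D)$. Use the workload of Section 4.2, and suppose for contradiction that
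$$\alpha<\frac{\omega}{12W(r+1)} .$$
Let $A=\{a\in[M]:\langle z_{r,a},\hat p-h\rangle>0\}$.

We first show that $A$ is likely to contain $a_r$. An accurate output has $\hat p(V)\le2\omega$, and it has $|\langle u_{j,a},\hat p-h\rangle|\le6W\alpha$ for every head and link. By (4),
$$\hat p(Y)-\omega+\langle z_{r,a_r},\hat p-h\rangle>-\omega/2 .$$
So an accurate output with $\hat p(Y)<\omega/2$ has $a_r\in A$. Conditioning on $\mathcal W$ fixes the workload, and Lemmas 4.1 and 4.2 then give
$$\Pr[a_r\in A]\ge2/3-0.02-0.01>0.63 .$$

Next we bound the size of $A$. Fix the coins, the transversals and $a_0$. The output is now a function of the index and the final memory state. It therefore belongs to a list of at most $2^{H+S}$ vectors, and this list does not depend on the $z_{j,a}$.

For each vector on the list, the $M$ events that define $A$ are independent. By the symmetry of $\phi$, each has probability at most $1/2$. Hoeffding's inequality and a union bound give
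$$\Pr\big[|A|>0.52M\big]\le2^{H+S}e^{-0.0008M}\le0.01 .$$
Thus $\mathbb E|A|/M\le0.53$.

Finally, fix instead the coins, the transversals and all the $z_{j,a}$. The index is then a function of the permutations, and the dataset is a function of $a_0$. Layer $j\ge1$ of the workload is a function of $\pi_j$, and the remaining queries are fixed. The hypothesis on $m$ lets us apply Lemma 4.3. Averaging over the fixed variables gives $\Pr[a_r\in A]\le0.56$, a contradiction.

Hence $\alpha\ge\omega/(12W(r+1))$, which is the second term up to a constant. ∎

## 5 Conclusion & Discussion

Up to logarithms, the best error without any scan is $\min\{1,N/(\varepsilon n)\}$. Making $P$ scans divides it by $P^{3/2}$, until the statistical limit is reached at $P\approx\min\{\varepsilon n,N\}^{1/3}$. An index cannot improve on this unless its size times the working memory is at least about $m/P^4$. The index of Fast-MWEM lies above this threshold.

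Several questions remain. We have not optimized the logarithms or the polynomial in the memory bound. In particular, condition (3) requires a factor $\sqrt{\ln N}$ more records than the guarantee stated in [HCL26]. Our lower bound uses a worst-case order of the queries and a nonnegative output, so it leaves open random orders and signed histograms. We also do not know whether the product of index size and memory in Theorem 1.2 can be replaced by their sum.

## A Pointer Chasing with an Index

Define the *deficiency* of a random variable on a finite set as the KL divergence of its distribution from the uniform one.

Carlen, Lieb and Loss [CLL06] proved that, for a uniform permutation $\pi$ of $[M]$ and any nonnegative functions $f_a$ on $[M]$,
$$\mathbb E\prod_a f_a(\pi(a))\le\prod_a\Big(\frac1M\sum_b f_a(b)^2\Big)^{1/2}.$$
For an arbitrary random permutation $\pi$, let $f_a^2$ be the density of $\pi(a)$ with respect to the uniform distribution. The right side is then $1$. The variational formula for KL divergence, applied to $\sum_a\ln f_a(\pi(a))$, yields
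$$\sum_a\operatorname{def}(\pi(a))\le2\operatorname{def}(\pi). \tag{5}$$

Record the algorithm's memory state each time it finishes reading a permutation. Given the start, the index and the previous state, a recorded state constrains only one permutation. The same is true of each equation $a_j=\pi_j(a_{j-1})$.

We first treat algorithms without an index, allowing the permutations to be non-uniform.

**Claim A.1.** *Let $\pi_1,\dots,\pi_r$ be independent, with deficiencies $d_j$ that sum to $d$. Let $a_0$ be uniform and independent of them. An algorithm as in Lemma 4.3, but with no index, satisfies*
$$\Pr[a_r\in A]-\mathbb E|A|/M\le\sqrt{r(d+rPS)/M}.$$

*Proof.* Let $Z_0$ be empty. For $1\le j\le r$, let $Z_j$ consist of $a_0,\dots,a_{j-1}$ and all states recorded before $\pi_j$ is read in scan $j$. For $j=r=P+1$, this means all recorded states, so $Z_r$ determines $A$. Let $e_j$ be the expected total variation distance from uniform of $a_j$ given $Z_j$. Then $e_0=0$, and it suffices to bound $e_r$.

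Conditioning on $Z_j$ restricts the permutations to a product set, so they remain independent. The additional information in $Z_{j+1}$ consists of $a_j$, the states recorded after $\pi_j,\dots,\pi_1$ in scan $j$, and the states recorded after $\pi_r,\dots,\pi_{j+2}$ in scan $j+1$. Given $Z_j$, none of this depends on $\pi_{j+1}$. Hence $\pi_{j+1}$ has the same distribution given $Z_{j+1}$ as given $Z_j$.

Let $t(a)\in[0,1]$ be the distance from uniform of $\pi_{j+1}(a)$ given $Z_j$. Then
$$e_{j+1}=\mathbb E\,t(a_j)\le e_j+\mathbb E\,\frac1M\sum_a t(a)\le e_j+\sqrt{\mathbb E\operatorname{def}(\pi_{j+1}\mid Z_j)/M}.$$
The last step uses Pinsker's inequality, (5) and Jensen's inequality.

The expected deficiency equals $d_{j+1}$ plus the mutual information between $\pi_{j+1}$ and $Z_j$. Both $a_0$ and the other permutations are independent of $\pi_{j+1}$. Given them, $Z_j$ is determined by the at most $P$ states recorded just after reading $\pi_{j+1}$. The mutual information is therefore at most $PS$. Summing over $j$ and applying Cauchy–Schwarz proves the claim. ∎

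*Proof of Lemma 4.3.* Let $\mathbb P$ be the true joint distribution of the permutations and the index. Let $\mathbb Q$ be the distribution in which the index is instead an independent uniform $H$-bit string. Since $\mathbb P\le2^H\mathbb Q$ pointwise, $\mathrm{KL}(\mathbb P\|\mathbb Q)\le H$.

Under either distribution, run the algorithm $R=10^4(H+1)$ times with the same permutations and index, using independent uniform starts. The transcript $\Pi_i$ of run $i$ consists of its recorded states and its path $a_0,\dots,a_r$. It takes at most $e^L$ values, where $L=rPS+(r+1)\ln M$.

By the chain rule, there is an $i\le R$ for which the history $T=(\text{index},\Pi_1,\dots,\Pi_{i-1})$ satisfies
$$\mathbb E_{\mathbb P}\,\mathrm{KL}\big(\mathbb P(\Pi_i\mid T)\,\|\,\mathbb Q(\Pi_i\mid T)\big)\le H/R. \tag{6}$$

Under $\mathbb Q$, the permutations given $T$ are uniform on a product set. Write its density as $e^{-d(T)}$, so that their deficiencies sum to $d(T)$. Under $\mathbb P$, the history $T$ can occur only if the permutations lie in this set. Thus $\mathbb P(T)\le e^{-d(T)}$. It follows that $\mathbb E_{\mathbb P}\,d(T)$ is at most the entropy of $T$, which is at most $H+RL$.

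For run $i$, the quantity $\mathbf 1[a_r\in A]-|A|/M$ lies in $[-1,1]$ and is determined by $T$ and $\Pi_i$. Under $\mathbb P$, its expectation is the difference that we want to bound. Claim A.1 bounds its expectation under $\mathbb Q(\cdot\mid T)$, where the index is a constant. Combining this with (6) and the inequalities of Pinsker and Jensen gives
$$\Pr[a_r\in A]-\frac{\mathbb E|A|}M\le2\sqrt{\frac H{2R}}+\sqrt{\frac{r(H+RL+rPS)}M}.$$
The first term is below $0.015$. The numerator in the second term is $O((H+1)(S+\ln M)r^3)$, so that term is also below $0.015$ when $C_2$ is large enough. ∎
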